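# A Short Proof that Privacy Can Have Negative Cost in Linear-Quadratic Dynamic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who coordinate through an untrusted cloud can protect their reference states with noise, usually at some loss of performance. The main theorem of Chiu and Hale states that this loss can be negative in linear-quadratic (LQ) dynamic games with contractive dynamics, weak actuation, and a sufficiently negative state penalty. We give a short proof under their standing assumptions on the Riccati recursion. In our argument, one scalar inequality bounds both the Riccati iterates and the equilibrium response to the reference. Two of the printed hypotheses need corrections, which the original proof also requires, and we show by counterexample that the statement is false if either correction is omitted. We prove the corrected theorem in full, with one hypothesis removed and the remaining numerical conditions weakened. We also prove the printed version under explicit restrictions on dimensions or scaling. Finally, we evaluate our bound on the numerical example of Chiu and Hale.

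## I. Introduction

The references that agents track in a networked control system can reveal their intentions. *Differential privacy* [1] lets agents share such data after adding calibrated noise, and it has been developed for filtering [2] and cloud-based LQ control [3, 4]. In those settings the agents share an objective, and the noise is a price they pay for protection.

Chiu and Hale [5] studied this *cost of privacy* in noncooperative LQ games. Their main theorem [5, Thm. 2] gives conditions under which reference noise strictly lowers an agent's cost. Its proof, the only one we know of, bounds the gain $F$ from the reference to the equilibrium control through five lemmas. It maximizes an auxiliary function built from the root of a quadratic, uses the maximizer to bound the Riccati iterates, and then estimates the three matrix inverses that appear in $F$.

We instead leave the equilibrium conditions unsolved. Each agent's first-order condition expresses its control through its own costate, and the triangle inequality then bounds the largest costate by a constant plus a fraction of itself. This requires neither the auxiliary optimization nor an estimate of any of the three inverses.

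The reduction to a bound on $F$, and the use of backward induction on the Riccati iterates, come from [5]. Norm conditions for coupled Riccati equations with stable dynamics go back at least to Papavassilopoulos, Medanic, and Cruz [6], and the costate form of the first-order conditions is classical [7]. What we add is the use of that form for both the feedback and the reference gain, with an explicit radius for which one inequality closes both estimates.

This paper makes three contributions:

1. We give a short proof of a strengthened form of [5, Thm. 2], after two corrections to its hypotheses (Thm. 1 and Cor. 1). The proof of Thm. 1 consists of Sec. III-A and Apps. A–B, and it uses no result of [5].
2. We show that the printed statement is false in general, and that neither correction alone repairs it (Prop. 1).
3. We show that, under the corrected hypotheses, the cost remains negative when the drift of the state caused by the noise is included (Prop. 2).

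### A. Notation

We write $[N]:=\{1,\dots,N\}$. The spectral, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. For matrices $X^j$ indexed by $j\in[N]$, $\operatorname{diag}\{X^j\}$ is their block diagonal matrix and $\operatorname{vec}(X^j)$ is their vertical stack. We often use the fact that a row or column of $N$ blocks, each of norm at most $c$, has norm at most $\sqrt N c$.

## II. Preliminaries

### A. Dynamic LQG Games with Private References

We use the model of [5] with no output noise. The state $x_t\in\mathbb R^n$ evolves as
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad B=[B^1\ \cdots\ B^N],$$
where $x_0$ and the disturbances $w_t$ are Gaussian. Agent $j$ has control $u_t^j\in\mathbb R^{n_u^j}$, and $n_u:=\sum_j n_u^j$. The cloud receives the outputs $Cx_t$ and a noisy static reference $\tilde x=\bar x+\bar w$. Here $\bar w\sim\mathcal N(0,\Sigma_{\bar w})$ is independent of $x_0$ and the disturbances.

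Agent $i$ has stage cost
$$(x_t-\tilde x)^\top Q^i(x_t-\tilde x)+u_t^\top R^iu_t,\qquad R^i=\operatorname{diag}\{R^{i1},\dots,R^{iN}\}.$$
All weights are symmetric. Only the blocks $R^{ii}$ must be positive definite.

### B. Equilibrium Strategies and the Cost of Privacy

The feedback Nash strategies of [5] come from the following backward recursion (cf. [7, Cor. 6.1]), started at $Z^j_{T+1}=Q^j$ and $p^j_{T+1}=Q^j\tilde x$:

$$H_t=\operatorname{vec}(B^{j\top}Z^j_{t+1}),\qquad \Phi_t=\operatorname{diag}\{R^{jj}\}+H_tB,\tag{1a}$$
$$\Phi_tL_t=-H_tA,\qquad K_t=A+BL_t,\tag{1b}$$
$$Z^j_t=Q^j+L_t^\top R^jL_t+K_t^\top Z^j_{t+1}K_t,\tag{1c}$$
$$\Phi_tg_t=\operatorname{vec}(B^{j\top}p^j_{t+1}),\tag{1d}$$
$$p^j_t=Q^j\tilde x-L_t^\top R^jg_t+K_t^\top(p^j_{t+1}-Z^j_{t+1}Bg_t).\tag{1e}$$

This is [5, Eq. (8)] with $p^j_t=Z^j_t\tilde\beta^j_t$. Dropping the time indices gives the *stationary equations*. For a solution of these, set
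$$M:=\Phi^{-1}\operatorname{diag}\{B^{j\top}(I-K^\top)^{-1}\},\quad \hat L:=\operatorname{vec}(L^\top R^j+K^\top Z^jB),\quad \hat Q:=\operatorname{vec}(Q^j).$$
The matrix $M$ is the product $\hat\Pi\hat Z^{-1}$ of [5], in which the factors $Z^j$ cancel. We adopt the standing assumptions [5, Assumptions 1–3].

**Assumption 1.** The pair $(A,C)$ is observable, and all $\Phi_t$ and $Z^j_t$ are invertible. The stationary equations have a solution whose components are limit points of (1) as $t\to-\infty$. At this solution, $\Phi$, all $Z^j$, $I-K^\top$, and $I+M\hat L$ are invertible.

Eliminating $p^j$ from the stationary equations gives $(I+M\hat L)g=M\hat Q\tilde x$. The steady-state control is therefore $u_t=L\hat x_t+F\tilde x$, where $\hat x_t$ is the Kalman estimate and
$$F:=(I+M\hat L)^{-1}M\hat Q.\tag{2}$$
We write $L^j$ and $F^j$ for the block rows of Agent $j$.

At a given state and estimate, the noise shifts the tracking error by $-\bar w$ and the control by $F\bar w$. The expected stage cost of Agent $i$ thus changes by
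$$\Delta^i:=\operatorname{tr}\big((Q^i+F^\top R^iF)\Sigma_{\bar w}\big).\tag{3}$$
This is the cost of privacy as it appears in [5, Thm. 2].

### C. The Theorem of Chiu and Hale

Set
$$a:=\|A\|,\quad b:=\max_j\|B^j\|,\quad q:=\max_j\|Q^j\|,\quad r:=\max_j\|R^j\|,$$
$$\mu:=\min_j\lambda_{\min}(R^{jj}),\quad \sigma:=\|\Sigma_{\bar w}\|,\quad \tau:=\frac{b^2q^2r\sigma}{\mu^2(1-a)^2}.$$
The first six quantities are $\sigma_A,\hat\sigma_B,\hat\sigma_Q,\hat\sigma_R,\hat\mu_R,\hat\sigma_{\bar w}$ in [5].

To quote the theorem, let $D(\rho):=(2\rho\mu+r)^2-4\rho(\rho-1)$. Let $\rho^\star$ maximize
$$f_B(\rho):=\left(\frac{1-a^2\rho}{Nq}\cdot\frac{2\rho\mu+r-\sqrt{D(\rho)}}{2\rho}\right)^{1/2}$$
over $S_\rho:=\{\rho\in[1,a^{-2}]:D(\rho)\ge0\}$. Then [5, Thm. 2] asserts that $\Delta^i<0$ under Assumption 1 and

$$a<1,\tag{4a}$$
$$b^2<\frac{\mu(1-a^2\rho^\star)(1-a)}{4Nq},\tag{4b}$$
$$b\le f_B(\rho^\star),\tag{4c}$$
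$$b^2\le\frac{\mu(1-a^2\rho^\star)(1-a)}{4\sqrt Nq\,\big(4\sqrt Nra+\mu(1+a)\big)},\tag{4d}$$
$$Q^i\not\succeq0,\qquad \operatorname{tr}(Q^i\Sigma_{\bar w})<-64N\sqrt{n\,n_u^i}\;\tau<0.\tag{4e}$$

The proof in [5] needs the following two corrected hypotheses.

- **(4d′)** is (4d) with $\mu^2$ in place of $\mu$ in the numerator. The last step of the proof of [5, Lemma 5] uses this form.
- **(4e′)** is (4e) with $n_u$ in place of $n_u^i$. The proof of [5, Lemma 2] uses $\|R^i\|_F\le\sqrt{n_u^i}\,\|R^i\|$, but $R^i$ has size $n_u\times n_u$.

## III. Negative Cost of Privacy

### A. A Sufficient Condition and Its Proof

For $a<1$, define
$$z:=\frac q{1-a},\qquad \theta:=\frac{Nb^2z}{\mu},\qquad \kappa:=\frac r\mu\ge1,\qquad d:=\sum_{j\in[N]}\min\{n,n_u^j\}.$$
The radius $z$ will bound the Riccati iterates, and $\theta$ measures how strongly the controls feed back into the state.

**Theorem 1.** Suppose that Assumption 1 holds, and that
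$$a<1,\qquad 4\theta\le1-a^2,\qquad 16\kappa a\theta\le1-a^2.\tag{5}$$
Then, for every agent $i$,
$$\Delta^i\le\operatorname{tr}(Q^i\Sigma_{\bar w})+16\,d\,\tau .$$
In particular, $\Delta^i<0$ whenever $\operatorname{tr}(Q^i\Sigma_{\bar w})<-16\,d\,\tau$.

We first derive the scalar inequality behind the proof. By (5), $(1+a)\theta\le\theta+\kappa a\theta\le\frac5{16}(1-a^2)$. Dividing by $1+a$, and using $1+a\le2$ in the last condition of (5), gives
$$\theta\le\tfrac5{16}(1-a),\qquad \kappa a\theta\le\tfrac18(1-a).\tag{6}$$
Hence
$$(1-\theta)^2-a(1+\kappa\theta)\ \ge\ 1-a-2\theta-\kappa a\theta\ \ge\ \tfrac14(1-a).\tag{7}$$
Put $k:=a/(1-\theta)$. Multiplying (7) by $a/(1-\theta)^2$ and by $1/(1-\theta)$ yields, respectively,
$$k^2(1+\kappa\theta)\le a,\tag{8a}$$
$$1-\theta-k(1+\kappa\theta)\ge\tfrac14(1-a).\tag{8b}$$
The first of these bounds the feedback gain, and the second bounds the reference gain.

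**Lemma 1.** Under Assumption 1 and (5), we have $\|Z^j\|\le z$ for all $j$, $\|K\|\le k$, and $\|L\|\le\sqrt N\,bzk/\mu$.

*Proof:* See App. A. ∎

**Lemma 2.** Under Assumption 1 and (5), we have $\|F^j\|\le\dfrac{4bq}{\mu(1-a)}$ for all $j$.

*Proof:* See App. B. ∎

*Proof of Thm. 1:* The block $F^j$ has rank at most $\min\{n,n_u^j\}$. Since $R^i\preceq rI$ and $0\preceq\Sigma_{\bar w}\preceq\sigma I$, Lemma 2 gives
$$\operatorname{tr}(F^\top R^iF\Sigma_{\bar w})\le r\sigma\|F\|_F^2\le r\sigma\sum_j\min\{n,n_u^j\}\|F^j\|^2\le16\,d\,\tau.\tag{9}$$
Adding $\operatorname{tr}(Q^i\Sigma_{\bar w})$ completes the proof. ∎

### B. Recovering the Theorem of Chiu and Hale

Case (i) below contains the corrected theorem in full. Cases (ii) and (iii) give ranges in which the printed statement holds. No case needs (4c), and the only property of $\rho^\star$ that we use is $\rho^\star\ge1$.

**Corollary 1.** Suppose that Assumption 1 holds and $a<1$. Then $\Delta^i<0$ in each of the following cases:

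- (i) (4b), (4d′), and (4e′) hold;
- (ii) (4b), (4d), and (4e) hold, $\mu\ge1$, and $n_u\le16Nn_u^i$;
- (iii) (4e) holds and $n\le16n_u^i$.

*Proof:* We check the hypotheses of Thm. 1, using $d\le\min\{Nn,n_u\}\le\sqrt{Nnn_u}$.

(i) Since $\rho^\star\ge1$, (4b) gives $4\theta\le1-a^2$. Dropping $\mu(1+a)$ from the denominator of (4d′) gives $16\kappa a\theta\le1-a^2$. Finally, $16d\le64N\sqrt{nn_u}$.

(ii) When $\mu\ge1$, (4d) implies (4d′), so (5) holds as in (i). Also, $16d\le16\sqrt{Nnn_u}\le64N\sqrt{nn_u^i}$.

(iii) Here $16Nn\le64N\sqrt{nn_u^i}$, so
$$-nq\sigma\le\operatorname{tr}(Q^i\Sigma_{\bar w})<-16Nn\tau\le-16d\tau.$$
In particular $16N\tau<q\sigma$. This reads $16\kappa\theta<1-a$, which implies (5). ∎

### C. Are the Two Corrections Necessary?

The next result shows that the printed statement cannot be proved without restriction.

**Proposition 1.** There are two-agent games that satisfy Assumption 1 and (4a)–(4e) with $i=1$, and yet have $\Delta^1>0$. One such game also satisfies (4d′), and another also satisfies (4e′).

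*Proof:* See App. C. ∎

### D. Does the Sign Persist in Closed Loop?

The quantity $\Delta^i$ compares stage costs at a common state. A persistent error in the reference also moves the state. Let $\Delta J^i$ be the long-run average difference between Agent $i$'s expected stage costs with and without reference noise, each taken along its own steady-state closed loop. The constant saved in Thm. 1 is enough to cover this effect.

**Proposition 2.** Under Assumption 1 and (5), $\Delta J^i\le\operatorname{tr}(Q^i\Sigma_{\bar w})+60\,d\,\tau$. In particular, $\Delta J^i<0$ under the hypotheses of Cor. 1(i).

*Proof:* See App. D. ∎

## IV. Numerical Example

Consider the game $\mathcal G_1$ of [5, Sec. V], with its actuation gain $b$ left free. It has two agents with two inputs each, and
$$A=\tfrac12I_4,\qquad B=bI_4,\qquad R^1=\Sigma_{\bar w}=\operatorname{diag}\{I_2,O_2\},\qquad R^2=\operatorname{diag}\{O_2,I_2\},$$
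$$Q^1=\operatorname{diag}\{-I_2,\,0.1I_2\},\qquad Q^2=\operatorname{diag}\{0.1I_2,\,-I_2\}.$$
Here $\kappa=1$, $\theta=\tau=4b^2$, $d=4$, and $\operatorname{tr}(Q^1\Sigma_{\bar w})=-2$.

Under Assumption 1, Thm. 1 certifies $\Delta^1<0$ for $b\le0.088$, whereas (4e) requires $b<0.038$. At the value $b=0.01$ used in [5], Thm. 1 and $R^1\succeq0$ give
$$-2\le\Delta^1\le-1.9744.$$
This interval contains the empirical value $-1.99$ reported in [5], though not the predicted value $-1.92$ reported there.

## V. Conclusion and Future Work

We proved the corrected negative-cost theorem of [5] from one scalar inequality and the agents' first-order conditions, and we showed that neither correction can be omitted. Like [5], we assume that the Riccati recursion has a stationary limit point; see [8, 9] for work on its limiting behavior. Natural next steps are to derive this property from conditions such as (5), and to treat stable matrices $A$ with $\|A\|\ge1$.

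## References

[1] C. Dwork, "Differential Privacy," *International Colloquium on Automata, Languages and Programming*, 2006, pp. 1–12.

[2] J. Le Ny and G. J. Pappas, "Differentially Private Filtering," *IEEE Transactions on Automatic Control* 59.2 (2014), pp. 341–354.

[3] M. Hale, A. Jones, and K. Leahy, "Privacy in Feedback: The Differentially Private LQG," *American Control Conference*, 2018, pp. 3386–3391.

[4] K. Yazdani, A. Jones, K. Leahy, and M. Hale, "Differentially Private LQ Control," *IEEE Transactions on Automatic Control* 68.2 (2023), pp. 1061–1068.

[5] C.-Y. Chiu and M. Hale, "The Cost of Differential Privacy in Linear-Quadratic Dynamic Games," arXiv:2610.07238, 2026.

[6] G. P. Papavassilopoulos, J. V. Medanic, and J. B. Cruz, Jr., "On the Existence of Nash Strategies and Solutions to Coupled Riccati Equations in Linear-Quadratic Games," *Journal of Optimization Theory and Applications* 28 (1979), doi:10.1007/BF00933600.

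[7] T. Başar and G. J. Olsder, *Dynamic Noncooperative Game Theory*, SIAM, 1998.

[8] G. Salizzoni, S. Hall, and M. Kamgarpour, "Bridging Finite and Infinite-Horizon Nash Equilibria in Linear Quadratic Games," arXiv:2508.20675, 2025.

[9] S. Huang, X. Yang, Y. Mu, and W. Mei, "On Finite-Horizon Approximation of an Infinite-Horizon Feedback Nash Equilibrium in Discrete-Time LQ Games," arXiv:2506.19565, 2025.

## Appendix

### A. Proof of Lemma 1

Suppose that $\|Z^j_{t+1}\|\le z$ for all $j$. This holds at $t=T$ because $q\le z$. Moving $H_tBL_t$ to the right side of (1b) gives
$$R^{jj}L^j_t=-B^{j\top}Z^j_{t+1}K_t.$$
Hence $\|L_t\|\le\sqrt N\,bz\|K_t\|/\mu$, and so $\|K_t\|=\|A+BL_t\|\le a+\theta\|K_t\|$. Therefore
$$\|K_t\|\le k,\qquad \|L_t\|\le\sqrt N\,bzk/\mu.\tag{10}$$
By (1c) and (8a),
$$\|Z^j_t\|\le q+r\|L_t\|^2+z\|K_t\|^2\le q+k^2(\kappa\theta+1)z\le q+az=z.$$
By induction, this bound holds for every iterate, and thus for the limit points $Z^j$. The derivation of (10) then applies unchanged to the stationary equations. ∎

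### B. Proof of Lemma 2

Define
$$P^j:=(I-K^\top)^{-1}\big(Q^j-L^\top R^jF-K^\top Z^jBF\big).$$
By (2), $F=M(\hat Q-\hat LF)$, that is, $\Phi F=\operatorname{vec}(B^{j\top}P^j)$. In terms of the costates $\Lambda^j:=P^j-Z^jBF$, this identity and the definition of $P^j$ read
$$R^{jj}F^j=B^{j\top}\Lambda^j,\qquad \Lambda^j=Q^j-Z^jBF-L^\top R^jF+K^\top\Lambda^j.$$
Let $\ell:=\max_j\|\Lambda^j\|$. The first equation gives $\|F^j\|\le b\ell/\mu$, so $\|F\|\le\sqrt N\,b\ell/\mu$. Bounding the second equation term by term with Lemma 1 gives
$$\ell\le q+\theta\ell+\kappa\theta k\ell+k\ell.$$
By (8b), $\ell\le4q/(1-a)$, and the claim follows. ∎

### C. Proof of Prop. 1

Both games belong to one family. Let $e_l$ be the standard basis vectors of $\mathbb R^n$. Take $1\le m<n$, $0<b\le\frac1{10}$, $0<\varepsilon\le1$, and $\nu\ge0$. Set $C=\Sigma_{\bar w}=I$ and
$$A=\tfrac12e_1e_2^\top,\qquad B^1=be_1,\qquad B^2=b\,[e_2\ \cdots\ e_{m+1}],$$
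$$Q^1=-\varepsilon I,\qquad Q^2=-I,\qquad R^1=I_{m+1},\qquad R^2=\operatorname{diag}\{-\nu,I_m\}.$$
Then $a=\frac12$, $q=\mu=\sigma=1$, $r=\max\{1,\nu\}$, and $\tau=4b^2r$. Put
$$h:=\frac1{2(1-\varepsilon b^2)},\qquad \phi:=1-b^2-b^2h^2(1+\nu\varepsilon^2b^2).$$
We only use parameters for which $\phi>0$.

*Assumption 1.* Substitution in (1a)–(1c) gives, for every $t\le T$,
$$L^1_t=\varepsilon bh\,e_2^\top,\qquad L^2_t=0,\qquad K_t=h\,e_1e_2^\top,$$
$$Z^1_t=-\varepsilon I-\varepsilon h^2(1-\varepsilon b^2)e_2e_2^\top,\qquad Z^2_t=-I-h^2(1+\nu\varepsilon^2b^2)e_2e_2^\top.$$
For $t<T$ we have $\Phi_t=\operatorname{diag}\{1-\varepsilon b^2,\ \phi,\ (1-b^2)I_{m-1}\}$. At $t=T$, the entry $\phi$ is replaced by $1-b^2$. Thus all $Z^j_t$ and $\Phi_t$ are invertible. So is $I-K^\top$, because $K^2=0$.

In (1e), the vector $p^j_t-Q^j\tilde x$ is a multiple of $e_2$, with a coefficient that is a fixed linear function of $g^1_t$ and $e_1^\top p^j_{t+1}$. Hence $e_1^\top p^j_t=e_1^\top Q^j\tilde x$ for all $t$. This determines $g^1_t$, then $p^j_t$, and then $g_t$, all independently of $t<T$. The same substitutions solve the stationary equations for $(g,p^1,p^2)$ uniquely, so $I+M\hat L$ is invertible. Assumption 1 therefore holds.

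*The cost.* For $\tilde x=e_l$ with $2\le l\le m+1$, these substitutions give $g^1=0$ and $p^2=-e_l$. So $\|Fe_2\|=b/\phi\ge b$, and $\|Fe_l\|=b/(1-b^2)\ge b$ for $3\le l\le m+1$. Consequently,
$$\Delta^1=-\varepsilon n+\|F\|_F^2\ \ge\ -\varepsilon n+\max\{mb^2,\ b^2/\phi^2\}.\tag{11}$$

*A game satisfying (4d′).* Take $n>2^{20}$, $m=n-1$, $\nu=0$, and $\varepsilon=b^2/2$. Then $\phi\ge1-2b^2>0$, and (11) gives $\Delta^1>0$. Condition (4e) reads $nb^2/2>512\sqrt n\,b^2$, which holds.

Here $D(\rho)=8\rho+1$, so $S_\rho=[1,4]$. The function $f_B$ is independent of $b$, positive on $(1,4)$, and zero at the endpoints. The right sides of (4b)–(4d) are therefore positive constants, and these conditions hold for small $b$. Since $\mu=1$, (4d′) coincides with (4d).

*A game satisfying (4e′).* Take $m=\varepsilon=1$ and $b=\frac1{10}$. Then $\phi$ is a decreasing affine function of $\nu$ that vanishes at some $\nu_0>1$ independent of $n$. Choose $n$ with $n>512\sqrt{2n}\,b^2\nu_0$, so that (4e′), and hence (4e), holds for all $\nu<\nu_0$. Next choose $\nu<\nu_0$ with $b^2/\phi^2>n$. By (11), $\Delta^1>0$.

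Now multiply every $Q^j$ and $R^j$ by $s>0$. This preserves Assumption 1, $F$, (4e), (4e′), and the sign of $\Delta^1$. Every $\rho\in S_\rho$ satisfies $4\rho(\rho-1)\le s^2(8+\nu_0)^2$. Thus $\rho^\star$ and $\bar\rho:=\max S_\rho$ both tend to $1$ as $s\to0$.

In this limit, the right side of (4b) tends to $3/64$, and that of (4d) tends to infinity. For small $s$ we have $\bar\rho<4$, so $D(\bar\rho)=0$ by continuity, and
$$f_B(\rho^\star)^2\ge f_B(\bar\rho)^2\ge\tfrac12(1-\bar\rho/4)\longrightarrow\tfrac38.$$
Since $b^2=1/100$, conditions (4b)–(4d) all hold for small $s$. ∎

### D. Proof of Prop. 2

By (6), $1-k\ge1-a-\theta\ge\frac23(1-a)$. By Lemma 1, $W:=(I-K)^{-1}$ therefore satisfies
$$\|W\|\le\frac1{1-k}\le\frac3{2(1-a)}.$$
Put $G:=WBF$ and $U:=(I+LWB)F$.

Run the private and non-private systems with the same $x_0$ and disturbances. The Kalman estimation error does not depend on the controls, so it is the same in both runs. The difference $\xi_t$ of the states thus obeys $\xi_0=0$ and $\xi_{t+1}=K\xi_t+BF\bar w$, and it tends to $G\bar w$.

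The tracking errors differ by $\xi_t-\bar w$, and the controls differ by $L\xi_t+F\bar w$. Both differences are linear in $\bar w$, which has mean zero and is independent of the non-private run. The cross terms vanish in expectation, leaving
$$\Delta J^i=\operatorname{tr}(Q^i\Sigma_{\bar w})+\operatorname{tr}\big((G-2I)^\top Q^iG\,\Sigma_{\bar w}\big)+\operatorname{tr}(U^\top R^iU\Sigma_{\bar w}).\tag{12}$$

By Lemma 2, each summand of $G=\sum_jWB^jF^j$ has norm at most $c:=6b^2q/(\mu(1-a)^2)$ and rank at most $\min\{n,n_u^j\}$. Hence $\|G\|_*\le dc$, and (6) gives $\|G\|\le Nc=6\theta/(1-a)\le2$. Since $\mu\le r$, the second term of (12) is at most $4q\sigma dc\le24\,d\,\tau$.

By Lemma 1, $\|L\|\|B\|\le\theta k=k-a$. Therefore
$$\|I+LWB\|\le1+\frac{k-a}{1-k}=\frac{1-a}{1-k}\le\frac32.$$
By (9), the third term of (12) is at most $\frac94r\sigma\|F\|_F^2\le36\,d\,\tau$. Adding the two bounds proves the inequality.

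Under the hypotheses of Cor. 1(i), condition (5) holds and $60d\le64N\sqrt{nn_u}$. Hence $\Delta J^i<0$. ∎
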